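# A short proof of polynomial time solvability for an aircraft spacing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N\ge 2$ aircraft must land within a single time interval of its own, in any order, and the smallest gap between landings is to be maximized. Bayen, Tomlin, Ye and Zhang solve this problem exactly, with a stated running time of $O(N^2\log N\,(N+\log L))$ for integer endpoints spanning a range $L$. Their proof combines a formula for a fixed landing order, a single machine scheduling algorithm, and bisection. We replace all three by one loop, which keeps an integer counter for each aircraft and increments the counter responsible for the smallest ratio of time to number of gaps. The loop finds an optimal schedule in $O(N^3)$ arithmetic operations, for arbitrary real endpoints. The proof rests on two counting lemmas and uses no outside result.

## 1 INTRODUCTION

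### 1.1 Origin of the problem

The maneuvers available to an arriving aircraft determine a window of possible landing times. A controller who knows these windows may ask how widely the landings can be spaced. When the windows overlap, the best schedule may require one aircraft to overtake another, and the difficulty is to choose among the $N!$ landing orders.

The main theorem of Bayen, Tomlin, Ye and Zhang [1, Theorem 2] states that, with one window per aircraft and integer endpoints, the optimum is found exactly in time $O(N^2\log N\,(N+\log L))$. This paper proves the stronger bound $O(N^3)$ by a direct argument. As in [1], time is measured in arithmetic operations and comparisons.

### 1.2 Earlier proofs, related work

The earlier solutions known to us have three parts: a test of whether a given separation $\Delta$ is feasible, a description of the possible optimal values, and a search among those values.

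The test is the hard part. It amounts to scheduling jobs of equal length with release times and deadlines. Simons [9] solves this by backtracking. Carlier [3], whom [1] follows, uses a dominance order on partial schedules. Garey, Johnson, Simons and Tarjan [5] construct forbidden regions and then prove that a greedy rule avoiding them succeeds. The shortest argument we know is that of Dürr and Hurand [4]. They reduce time to $O(N^2)$ points depending on $\Delta$, solve a system of difference constraints by shortest paths, and assign jobs to slots by Hall's theorem. Their bound of $O(N^4)$ for a single test does not yield the theorem of [1]. López-Ortiz and Quimper [8] reach $O(N^2)$ with further analysis.

Biedl et al. [2] note that the test of [5] and a binary search over $O(N^3)$ candidates give the optimum in time $O(N^3\log N)$. They also mention that $O(N^2\log N)$ is attainable. Our aim is a simpler proof, and we claim no speed record.

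Several ingredients below are borrowed:

- The ratios in (3) are modeled on the fixed order formula of [1].
- Comparing cumulative numbers of landings with the number of windows inside an interval comes from [4].
- Raising lower bounds until a solution appears is in the spirit of Simons's barriers [10].
- The first half of Lemma 2 is the classical greedy argument for matching intervals to integers, or for parking cars [6, 7].

What we have not found elsewhere is a way of combining them that never fixes a trial value of $\Delta$. We count landings only at window endpoints, and let the smallest ratio decide which count to raise. This removes the feasibility test, the candidate values and the search together.

Section 2 states the problem and proves the two lemmas. Section 3 gives the algorithm and the main theorem. Section 4 works through an example, and Section 5 discusses the scope of the result.

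## 2 PROBLEM FORMULATION

Aircraft $i\in\{1,\dots,N\}$, where $N\ge2$, has the window $[a_i,b_i]$ with real $a_i\le b_i$. We label the aircraft so that $b_1\le\dots\le b_N$, and write $L=\max_i b_i-\min_i a_i$. The problem is

$$
\begin{array}{lll}
\textbf{max:} & \Delta & \\
\textbf{s.t.:} & a_i\le t_i\le b_i & \text{for all } i\\
& |t_i-t_j|\ge\Delta & \text{for all } i\ne j.
\end{array}\tag{1}
$$

This is the problem written as the mixed integer program (3) in [1]. A *schedule* is a choice of times $t_i\in[a_i,b_i]$, and its *separation* is $\min_{i\ne j}|t_i-t_j|$. We write $\Delta^*$ for the optimum.

Let $w_{ij}$ be the number of aircraft $h$ with $a_i\le a_h$ and $b_h\le b_j$. All of these aircraft must land in $[a_i,b_j]$. For a vector $x\in\{1,\dots,N\}^N$, define

$$
y_j=\max\{\,x_i+w_{ij}-1 \;:\; i \text{ such that } w_{ij}\ge1\,\},\tag{2}
$$

$$
r_{ij}=\begin{cases}\dfrac{\max(b_j-a_i,\,0)}{y_j-x_i}&\text{if } y_j>x_i,\\[2mm] +\infty&\text{otherwise,}\end{cases}
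\qquad\qquad m(x)=\min_{i,j} r_{ij}.\tag{3}
$$

To interpret these quantities, number the landings chronologically, and read $x_i$ as a guess for the number of the first landing at or after time $a_i$. The guesses force landing number $y_j$ to occur by time $b_j$. Thus $y_j-x_i$ gaps must fit into $[a_i,b_j]$, and $r_{ij}$ is the time available per gap.

The set in (2) is nonempty because $w_{jj}\ge1$. The value $m(x)$ is finite: if $a_i$ is the smallest left endpoint, then $w_{iN}=N$, so $y_N>x_i$.

### 2.1 Upper bound on the separation

**Lemma 1.** *Consider a schedule of separation $\Delta$, with sorted landing times $s_1\le\dots\le s_N$. Define $x^*\in\{1,\dots,N\}^N$ by $x_i^*=\min\{k: s_k\ge a_i\}$. Suppose that $x\le x^*$ in every coordinate, and let $i$ satisfy $x_i=x_i^*$. Then $y_j\le N$ and $\Delta\le r_{ij}$ for every $j$.*

**Proof —** Choose $h$ attaining the maximum in (2), so that $w_{hj}\ge1$ and $y_j=x_h+w_{hj}-1$. At least $w_{hj}$ indices $k$ satisfy $s_k\in[a_h,b_j]$, and each of them is at least $x_h^*\ge x_h$. The largest is therefore at least $y_j$. Hence $y_j\le N$ and $s_{y_j}\le b_j$.

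Since $x_i=x_i^*$, we also have $s_{x_i}\ge a_i$. If $y_j>x_i$, then
$$b_j-a_i\;\ge\; s_{y_j}-s_{x_i}\;\ge\;(y_j-x_i)\,\Delta,$$
so $r_{ij}\ge\Delta$. Otherwise $r_{ij}=+\infty$. □

### 2.2 Construction of a schedule

**Lemma 2.** *Given any $x\in\{1,\dots,N\}^N$ and the value $m=m(x)$, a schedule of separation at least $m$ can be constructed in $O(N^2)$ operations.*

**Proof —** If $m=0$, take $t_j=a_j$ for all $j$. Assume now that $m>0$.

*Order.* For $j=1,\dots,N$ in turn, give aircraft $j$ the smallest integer position $p_j\ge x_j$ that is still free. Positions may exceed $N$. We claim that $p_j\le y_j$.

Just after $j$ is placed, let $q,q+1,\dots,p_j$ be the longest run of occupied positions ending at $p_j$, and let $H$ be the set of its occupants. Position $q-1$ is still free, so every $h\in H$ has $x_h\ge q$. Every $h\in H$ also has $h\le j$, hence $b_h\le b_j$. Choose $i\in H$ with $a_i$ smallest. Then $w_{ij}\ge|H|$, and
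$$y_j\;\ge\; x_i+w_{ij}-1\;\ge\; q+|H|-1\;=\;p_j .$$

*Times.* Set
$$t_j=\max\{\,a_i+(p_j-p_i)\,m\;:\; i\text{ such that } p_i\le p_j\,\}.\tag{4}$$
The term $i=j$ equals $a_j$. For any other term we have $0<p_j-p_i\le y_j-x_i$, so $0<m\le r_{ij}$ gives $(p_j-p_i)m\le b_j-a_i$. Thus $a_j\le t_j\le b_j$.

If $p_k<p_j$, every term defining $t_k$ reappears in (4) increased by $(p_j-p_k)m$. Hence $t_j\ge t_k+m$.

Each $p_j$ and each $t_j$ is found in $O(N)$ operations. □

## 3 SCHEDULING ALGORITHM

**Theorem 1.** *For $N\ge 2$ aircraft, each with one window $[a_i,b_i]$ with real endpoints, the following algorithm returns the exact optimum of (1) and an optimal schedule. It can be carried out in $O(N^3)$ arithmetic operations and comparisons.*

> **Scheduling algorithm**
>
> 1. Set $x:=(1,\dots,1)$.
> 2. **While** every coordinate of $x$ is at most $N$: choose any pair $(i,j)$ with $r_{ij}=m(x)$, and set $x_i:=x_i+1$.
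> 3. Among the vectors evaluated in step 2, let $\hat x$ have the largest value of $m$. **Return** $m(\hat x)$ and the schedule that Lemma 2 builds from $\hat x$.

**Proof — Convergence.** Each iteration raises one coordinate by one, so the loop stops after at most $N^2$ iterations.

Take any schedule, with separation $\Delta$ and vector $x^*$ as in Lemma 1. The inequality $x\le x^*$ holds at the start of the loop and fails at the end. Consider the iteration that first breaks it, and let $(i,j)$ be the pair chosen there. Before the increment, $x\le x^*$ and $x_i=x_i^*$. By Lemma 1,
$$\Delta\;\le\; r_{ij}\;=\;m(x)\;\le\; m(\hat x).\tag{5}$$
So no schedule has separation greater than $m(\hat x)$. By Lemma 2, the returned schedule achieves this value.

**Complexity.** Labeling the aircraft and computing all $w_{ij}$ by direct counting take $O(N^3)$ operations. We store $y$ and the row minima $\rho_h=\min_j r_{hj}$, which are initialized in $O(N^2)$.

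In each iteration, $O(N)$ operations suffice to:

- choose $i$ minimizing $\rho_i$, and save $x$ if it is the best vector so far;
- increment $x_i$;
- set $y_j:=\max(y_j,\,x_i+w_{ij}-1)$ for all $j$ with $w_{ij}\ge1$;
- recompute $\rho_i$.

For $h\ne i$, the entry $r_{hj}$ changes only if $y_j$ rises, and then it cannot increase. So for each $y_j$ that rose, we set $\rho_h:=\min(\rho_h,r_{hj})$ for all $h\neq i$, at cost $O(N)$. Each $y_j$ is an integer between $1$ and $2N$ that never decreases, so there are at most $2N^2$ rises in the whole run. The total cost, including step 3, is $O(N^3)$. □

Since $N^3=O(N^2\log N\,(N+\log L))$ for $L\ge1$, this solves the problem within the bound of [1, Theorem 2]. It also covers the rational data of [1, Corollary 3].

The theorem in [1] is phrased in terms of a particular bisection. Although that search is no longer needed, its correctness follows as well. Call a value *feasible* if it is at most $\Delta^*$, and let
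$$F=\{p/k \;:\; p\in\mathbb Z_{\ge0},\ k\in\{1,\dots,N-1\}\}.$$
The search returns $L/(N-1)$ if this value is feasible. Otherwise it halves the value until it becomes feasible. It then bisects between that value and its double until the bracket is shorter than $1/(N-1)$, and returns the largest feasible member of $F$ in the bracket. The halving can stop only if $\Delta^*>0$, a condition that Theorem 1 does not need.

**Corollary 2.** *If all endpoints are integers, then $\Delta^*\in F$. If also $\Delta^*>0$, the search above returns $\Delta^*$ after $O(N+\log L)$ feasibility tests. With the tests answered by means of Theorem 1, its total cost is $O(N^3+\log L)$.*

**Proof —** Apply (5) to an optimal schedule. Equality holds throughout, so $\Delta^*=r_{ij}$. The denominator $y_j-x_i$ is at most $N-1$ by Lemma 1, so $\Delta^*\in F$.

If $\Delta^*>0$, it follows that $1/(N-1)\le\Delta^*\le L/(N-1)$, the upper bound holding because $N-1$ gaps fit into a range of length $L$. The halving and the bisection therefore take $O(1+\log L)$ steps each. The final bracket contains $\Delta^*$, and it contains at most one multiple of $1/k$ for each $k\le N-1$. These multiples are found by rounding, and at most $N-1$ further tests identify $\Delta^*$. After one run of the algorithm of Theorem 1, every test is a single comparison. □

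## 4 NUMERICAL EXAMPLE

Take the windows $[4,5]$, $[0,7]$ and $[2,9]$. Landing the aircraft in order of left endpoints, or in order of right endpoints, allows a separation of only $5/2$. The rows of $(w_{ij})$ are $(1,1,1)$, $(1,2,3)$ and $(1,1,2)$.

| iteration | $x$ | $y$ | $(\rho_1,\rho_2,\rho_3)$ | $m(x)$ | counter raised |
|---|---|---|---|---|---|
| 1 | $(1,1,1)$ | $(1,2,3)$ | $(5/2,\ 9/2,\ 7/2)$ | $5/2$ | $x_1$ |
| 2 | $(2,1,1)$ | $(2,2,3)$ | $(5,\ 9/2,\ 3)$ | $3$ | $x_3$ |
| 3 | $(2,1,2)$ | $(2,2,3)$ | $(5,\ 9/2,\ 7)$ | $9/2$ | $x_2$ |

*Table 1: The first three iterations.*

The fourth iteration starts from $(2,2,2)$, and the same ratios recur until the loop stops after the seventh. Thus $\Delta^*=9/2$. From $\hat x=(2,1,2)$, Lemma 2 gives the positions $p=(2,1,3)$ and the times $t=(9/2,\,0,\,9)$.

## 5 CONCLUDING REMARKS

Theorem 1 and Lemma 2 together give the formula
$$\Delta^*=\max_{x\in\{1,\dots,N\}^N}\ \min_{i,j\,:\,y_j>x_i}\ \frac{\max(b_j-a_i,\,0)}{y_j-x_i},$$
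and show that a path of at most $N^2$ unit increments passes through a maximizer. This is a counterpart, for a free landing order, of the fixed order formula in [1]. Carlier's procedure, which [1] uses for its feasibility tests, is replaced here rather than proved again.

The argument needs a single window per aircraft, because the times (4) could fall between two windows of the same aircraft. With several windows per job, feasibility for jobs of equal length is NP-complete in general [11].
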